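# CONVERGENCE RATES FOR THE ANNEALING OF REPULSIVE PARTICLES, UNIFORMLY IN THEIR NUMBER

Claude

*Autonomous unpublished manuscript*

We study the diffusion $dX_t=-\nabla V(X_t)\,dt+\sigma(t)\,dB_t$ when $V$ is the energy of $N$ particles at fixed density on a torus of dimension $d\ge2$. The pair potential is repulsive, is comparable to $r^{-s}$ near zero with $s>d$, and decays at least as fast. The initial law has bounded energy, entropy and transport cost to the uniform density, all counted per particle. If $\sigma$ decreases to zero and $\sigma^2(t)\ln t\to\infty$, we prove that the mean energy per particle approaches its global minimum uniformly in $N$. At every constant temperature, the entropy per particle relative to the Gibbs measure is bounded by a negative power of $\ln t$, again uniformly in $N$. For large $N$, it follows that annealing produces sphere packings of nearly optimal density in a time independent of $N$.

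*Key words and phrases.* Simulated annealing, interacting Brownian particles, thermodynamic limit, relative entropy, sphere packing.

## 1. Introduction

Place $N\ge2$ particles on the torus $\mathbb T=(\mathbb R/L\mathbb Z)^d$, where $d\geq 2$ and $L^d=N$. Extend a configuration $x\in\mathbb T^N$ periodically to a family $(x_j)$ in $\mathbb R^d$, and set

$$V(x)=\frac12\sum_{i=1}^N\sum_{j\ne i}\phi(|x_i-x_j|).\tag{1}$$

The annealing diffusion at temperature $\tau(t)=\sigma^2(t)/2$ is

$$dX_t=-\nabla V(X_t)\,dt+\sigma(t)\,dB_t,\tag{2}$$

with $X_0$ independent of the Brownian motion $B$. We write $\mu_t$ for the law of $X_t$ and $G_\tau$ for the probability with density proportional to $\exp(-V/\tau)$.

Márquez [16] obtained convergence rates for (2) when a smooth potential is fixed and $t\to\infty$. When a material is cooled, the limits come in the other order: $N\to\infty$ first. The question is then whether slow cooling still reaches the ground state energy, or stops at some higher, glassy level. Under assumptions A1–A3 below, we obtain the following results.

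*Annealing.* If $\tau(t)\to0$ and $\tau(t)\ln t\to\infty$, then

$$\lim_{t\to\infty}\ \sup_N\ \frac1N E[V(X_t)-\min V]=0.\tag{3}$$

*Convergence to equilibrium.* If the temperature is constant, then for some $\gamma=\gamma(d,s)>0$,

$$\sup_N\frac1N H(\mu_t\,|\,G_\tau)\le C_\tau(\ln t)^{-\gamma}.\tag{4}$$

Nothing is assumed about the minimizers, the energy barriers or the absence of phase transitions.

**A1** (Assumptions on the pair potential). The function $\phi:(0,\infty)\to[0,\infty)$ is of class $C^3$. For some $s>d$, $r_0\in(0,1)$ and $c_0,C_0>0$:

(i) $\phi'\le0$;

(ii) $|\phi^{(k)}(r)|\le C_0r^{-s-k}$ for $k=0,1,2$ and $r>0$;

(iii) $-\phi'(r)\ge c_0r^{-s-1}$ for $r\le r_0$.

REMARK 1. Examples are the soft sphere (Riesz) potential $r^{-s}$ and its smooth decreasing truncations. The class is stable under changes of the units of length and energy. Hence working at density one and at temperatures $\tau\le1$ is no restriction.

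*Symbols.* We write $\beta=1/\tau$, $r_{ij}=|x_i-x_j|$ and $\hat x_{ij}=(x_i-x_j)/r_{ij}$. In sums, $i$ runs over the $N$ particles and $j$ over all other points of the periodic family. A law and its Lebesgue density have the same name. $H(\cdot\,|\,\cdot)$ is relative entropy, and $H(\mu)$ is the entropy relative to the uniform law on $\mathbb T^N$. The free energy is

$$\mathcal F_\tau(\mu)=E_\mu V+\tau H(\mu).$$

Its minimum $\mathcal F^*_\tau$ is nonnegative and nondecreasing in $\tau$, and $\mathcal F_\tau(\mu)-\mathcal F_\tau^*=\tau H(\mu|G_\tau)$.

The positive constants $c,C$ may change from line to line. They depend only on $d$, $\phi$ and the constant $A$ below, and when used as exponents, only on $d$ and $s$. Constants written $c_N,C_N$ may also depend on $N$.

Section 1.1 describes earlier work and Section 1.2 states the results. Sections 2 and 3 contain the proofs.

### 1.1. Previous results

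**1.1.1. Annealing of a fixed potential.** For a smooth potential on a compact manifold, or a suitably confining one on Euclidean space, annealing succeeds when $\sigma^2(t)=c/\ln t$ and $c$ exceeds a critical depth [4, 6, 11]. In [16], a local gradient inequality gives $E[V(X_t)-\min V]=O(\sigma^2(t))$, and regular variation of the partition function gives a chi-square limit. Later quantitative results include [14, 21]. Their constants depend on the whole landscape, and they give no bound for (1) that is uniform in $N$.

**1.1.2. Free energy methods.** Holley [10] used the decrease of free energy to identify limit points of infinite lattice systems. For interacting Brownian particles, Fritz, Roelly and Zessin [7] showed, under suitable hypotheses, that translation invariant stationary states are canonical Gibbs measures. Such a statement has no rate. It also allows mixtures of different densities, whose free energy need not be minimal.

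The passage from small dissipation to local equilibrium is due to Guo, Papanicolaou and Varadhan [8]. Its use in optimization is developed in [15]. For Brownian particles, Varadhan [23] treated dimension one. Uchiyama [22] studied the pressure in higher dimensions, where the control of very dense regions is a main difficulty.

**1.1.3. Glasses and packings.** Huse and Fisher [12] predicted that the energy left after slow cooling of frustrated systems decays like a power of $\ln t$. In simulations, quenched repulsive spheres in dimension three jam near density $0.64$ [17], well below the optimum $\pi/\sqrt{18}$ [9]. We know of no earlier proof that slow cooling closes this gap at a speed independent of $N$.

### 1.2. Statement of the results

**A2** (Assumptions on the schedule). The function $\tau:[0,\infty)\to(0,1]$ is nonincreasing and of class $C^1$. It may be constant.

Particles are conserved, and a macroscopic excess of density cannot be removed in bounded time. We therefore need a homogeneous start. Define

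$$D(x)^2=\min\sum_i\int_{T_i}\operatorname{dist}_{\mathbb T}(x_i,y)^2\,dy,\tag{5}$$

the minimum being over partitions of $\mathbb T$ into sets $T_i$ of volume one.

**A3** (Assumptions on the initial law). The law $\mu_0$ is symmetric in the particles. For a constant $A\ge1$ independent of $N$,

$$E[V(X_0)]+H(\mu_0)+E[D(X_0)^2]\le AN.$$

REMARK 2. Take any configuration with mutual distances bounded below and $D^2=O(N)$, however disordered. Spread each particle uniformly over a small ball of fixed radius, and permute the labels at random. The resulting law satisfies A3.

**1.2.1. Entropy bounds.** The dissipation of a density $\mu$ at temperature $\tau$ is

$$\mathcal I=\sup_\xi E_\mu\big[2\xi\cdot\nabla V-2\tau\operatorname{div}\xi-|\xi|^2\big],\tag{6}$$

where $\xi$ runs over smooth vector fields with compact support in $\{V<\infty\}$. If $\mathcal I$ is finite, the Riesz representation theorem gives $\mathcal I=E_\mu|v|^2$, where $v=\nabla V+\tau\nabla\ln\mu$.

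**PROPOSITION 1.** *Assume* A1. *There are $\kappa\ge2$ and $\gamma_0>0$, depending only on $d$ and $s$, and $\omega_0=\omega_0(d,\phi,A)$, with the following property. Let $0<\tau\le1$ and $\omega\ge\omega_0$. If a symmetric density $\mu$ satisfies*

$$E_\mu V\le AN,\qquad \mathcal I\le N\exp(-\omega^\kappa/\tau),\qquad \mathcal I\cdot E_\mu D^2\le N^2\omega^{-2},\tag{7}$$

*then $\tau H(\mu|G_\tau)\le CN\omega^{-\gamma_0}$.*

**THEOREM 1** (Free energy). *Assume* A1–A3. *There is $\gamma=\gamma(d,s)>0$ such that, for all $N\geq2$ and $t>1$,*

$$\mathcal F_{\tau(t)}(\mu_t)\le\mathcal F^*_{\tau(\sqrt t)}+CN\,(\tau(t)\ln t)^{-\gamma}.\tag{8}$$

*In particular, (4) holds at constant temperature, with $C_\tau=C\tau^{-1-\gamma}$.*

**1.2.2. Ground states and packings.**

**THEOREM 2** (Annealing). *Under* A1–A3, *for all $N\ge2$ and $t>1$,*

$$\frac1NE[V(X_t)-\min V]\le C\tau(\sqrt t)\ln\frac2{\tau(\sqrt t)}+C(\tau(t)\ln t)^{-\gamma}.\tag{9}$$

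*Thus (3) holds whenever $\tau(t)\to0$ and $\tau(t)\ln t\to\infty$. For $\tau(t)=(\ln(3+t))^{-1/2}$, the right side of (9) is at most $C(\ln t)^{-c}$ when $t\ge3$.*

Let $p_d$ be the maximal density of a packing of $\mathbb R^d$ by equal balls.

**THEOREM 3** (Sphere packing). *Let $0<p\le p_d$, and let $r_1$ be the diameter of a ball of volume $p$. Take $\phi(r)=r^{-s}(r_1-r)_+^4$ with $s>d$, take $\tau(t)=(\ln(3+t))^{-1/2}$, and assume* A3. *Let $0<\varepsilon<1/2$, and suppose that $N$ and $\ln t$ both exceed $C\varepsilon^{-C}$.*

*Then the expected fraction of particles of $X_t$ having a neighbour within distance $(1-\varepsilon)r_1$ is at most $\varepsilon$. The other particles are the centres of a packing with expected density at least $(1-\varepsilon)^{d+1}p$.*

REMARK 3. For $\phi(r)=r^{-s}$ and $d=8$ or $24$, the limit of $\min V/N$ is the energy per particle of the $E_8$ or Leech lattice at density one [5]. By Theorem 2, the diffusion attains this energy as $N,t\to\infty$ in any order.

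**1.2.3. Comments.** The proof meets three obstacles.

First, energy could concentrate in thin, strongly compressed structures that never equilibrate. We exclude them by combining optimal transport with the fact that a compressed chain buckles. The instability is familiar in physics [1], and Serre [19] used transport maps to gain integrability for positive stress tensors.

Second, local equilibrium does not make the density homogeneous. We show that it makes the stress isotropic, and force balance then controls the pressure over long distances.

Third, at time $t$ this control reaches distances of order $\sqrt t$, which is also the distance over which mass may have moved. Hardy's inequality separates the two scales by a logarithm. Combining energy, dissipation and distance in this way is in the spirit of [13, 18].

Our exponent $\gamma$ is small, and we do not claim that it is optimal. Bounded cores and attractive tails, such as that of the Lennard-Jones potential, are not covered.

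## 2. Proof of the entropy bound

This section proves Proposition 1. We fix $\mu$ satisfying (7), write $E=E_\mu$, and take $\omega$ large. Set

$$\alpha=1/(s+d),\qquad\theta=\tfrac12\min(1,s-d).$$

### 2.1. Elementary estimates

Let

$$\delta_i=\min(1,\min_jr_{ij}),\qquad h_i=1+\sum_jr_{ij}^{-s}.$$

The balls with centres $x_j$ and radii $\delta_j/2$ are disjoint. Comparison with an integral gives, for fixed $k>d$ and all $r>0$,

$$\sum_{j:\,r_{ij}\ge r}\delta_j^d\,r_{ij}^{-k}\le Cr^{d-k}.\tag{10}$$

In a symmetric sum over pairs we may, at the cost of a factor two, keep only the terms with $\delta_j\ge\delta_i$ and insert $(\delta_j/\delta_i)^d$. Then (10) with $r=\delta_i$ yields

$$\sum_{i,j}\min(\delta_i,\delta_j)^{-a}r_{ij}^{-k}\le C\sum_i\delta_i^{-k-a},\qquad a\ge0.\tag{11}$$

Together with A1(iii), this gives

$$\sum_ih_i\le C\sum_i\delta_i^{-s}\le C(N+V).\tag{12}$$

The same bounds hold for a finite subset of $\mathbb R^d$, with $V$ replaced by the sum $U$ of $\phi$ over its pairs.

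**LEMMA 1.** *We have $\mathcal F_\tau^*\le\min V+CN\tau\ln(2/\tau)\le CN$.*

PROOF. A configuration taken from a grid shows that $\min V\le CN$. Start from a minimizer, spread particle $i$ uniformly over a ball of radius $\tau\delta_i/4$, and symmetrize. Each distance changes by a factor between $1-\tau/2$ and $1+\tau/2$. By (12), the energy increases by at most $C\tau N$. The balls are disjoint, so the entropy is at most

$$\ln(N^N/N!)+d\sum_i\ln\frac{C}{\tau\delta_i}\le CN\ln(2/\tau).\qquad\square$$

Put $\delta=\min_i\delta_i$. For fixed $N$,

$$c_N\delta^{-s-1}-C_N\le|\nabla V|\le C_N\delta^{-s-1},\qquad|\nabla^2V|\le C_N\delta^{-s-2}.\tag{13}$$

Only the lower bound needs an argument. Link particles at distance at most $r_0/(4N)$, and consider the cluster containing a closest pair. Cut it by a hyperplane orthogonal to this pair and separating it. Sum the normal components of the forces on one side. Forces within that side cancel, forces across the hyperplane have one sign, and all remaining forces are bounded by $C_N$. This proves (13).

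**LEMMA 2.** *If $\mathcal I<\infty$, then $E\delta^{-2s-2}\le C_N(1+\mathcal I)$. Moreover,*

$$E[\xi\cdot\nabla V-\tau\operatorname{div}\xi]=E[\xi\cdot v]\tag{14}$$

*for each locally Lipschitz field on $\{V<\infty\}$ with $|\xi|\le C_N\delta^{-s-1}$ and $|\operatorname{div}\xi|\le C_N\delta^{-s-2}$. In particular, $\mu\in W^{1,1}(\mathbb T^N)$.*

PROOF. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\chi_k=\chi(V/k)$ and use $\chi_k^2\nabla V$ in (6). Since $\nabla\chi_k\cdot\nabla V\le0$,

$$E[\chi_k^2(|\nabla V|^2-2\tau\Delta V)]\le\mathcal I.$$

The moment bound follows from (13) and Fatou's lemma. Next, $|\nabla\chi_k|\le C_N\delta^{-1}\mathbf 1_{V\ge k}$. Identity (14) holds for $\chi_k\xi$, and dominated convergence applies. $\square$

### 2.2. Higher integrability of the energy

**LEMMA 3.** *Under (7), $E\sum_i\delta_i^{-s-1}\le CN$.*

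PROOF. STEP 1 (Transport). By Kantorovich duality, the optimal partition in (5) lifts to a periodic power diagram (compare [2]). That is, for some periodic weights $(\pi_j)$ its cells are

$$T_j=\{y\in\mathbb R^d:\ |y-x_j|^2-\pi_j\le|y-x_k|^2-\pi_k\text{ for all }k\}.$$

They are convex and have volume one. Also $(y-y')\cdot\hat x_{ij}\ge0$ for $y\in T_i$ and $y'\in T_j$.

Let $b_j$ be the centroid of $T_j$. Let $e_i$ be a unit vector along a diameter of $T_i$; this diameter is at least one. Minkowski's centroid inequality [3] says that the distance from the centroid of a convex body to a supporting hyperplane is at least $1/(d+1)$ times the corresponding width. Hence

$$(b_i-b_j)\cdot\hat x_{ij}\ge|e_i\cdot\hat x_{ij}|/(d+1).\tag{15}$$

On $\mathbb R^{dN}$, the function $D^2-|x|^2$ is an infimum of affine functions. Thus $\Delta(D^2/2)\le dN$ as a distribution. Almost everywhere, $\nabla_i(D^2/2)=x_i-b_i$ and $|\nabla(D^2/2)|\le D$. Apply (14) to mollifications of this gradient and pass to the limit:

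$$E[\nabla V\cdot\nabla(D^2/2)]\le\tau dN+(\mathcal I\,ED^2)^{1/2}\le CN.$$

The integrand on the left equals

$$\frac12\sum_{i,j}|\phi'(r_{ij})|\big[(b_i-b_j)\cdot\hat x_{ij}-r_{ij}\big].$$

By (12) and (15), we obtain

$$E\sum_i\sum_{j:\,r_{ij}\le r_0}r_{ij}^{-s-1}|e_i\cdot\hat x_{ij}|\le CN.\tag{16}$$

STEP 2 (Buckling). Estimate (16) misses particles whose close neighbours lie in directions almost orthogonal to $e_i$. Such particles are unstable. For a fixed unit vector $e$, set

$$a_i=\Big(1+\sum_jr_{ij}^{-s-2}\Big)^{-1/(s+2)},\qquad q_i(e)=a_i^{s+2}\sum_jr_{ij}^{-s-2}(e\cdot\hat x_{ij})^2.$$

Then $h_i^{-1}\le a_i\le\delta_i$, $|\nabla_ia_i|\le C$ and $|\nabla_iq_i(e)|\le C/a_i$. Write $\partial_i=e\cdot\nabla_i$. The second derivative of $\phi(|x|)$ in direction $e$ is

$$(\phi''-\phi'/r)(e\cdot\hat x)^2+\phi'/r.$$

By A1,

$$\partial_i^2V\le(Cq_i(e)-c_0)\,a_i^{-s-2}+Ch_i.$$

Choose $q_0>0$ so that the coefficient of $a_i^{-s-2}$ is at most $-c_0/2$ when $q_i(e)\le4q_0$. Put $\zeta_i=a_i^{1/2}\chi(q_i(e)/2q_0)$, with $\chi$ as in Lemma 2. Then $\zeta_i\le1$ and $|\partial_i\zeta_i|^2\le C/a_i\le Ch_i$.

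By Lemma 2 we may use $\xi_i=\zeta_i^2(\partial_iV)e$ in (6). Completing the square gives

$$\mathcal I\ge E\sum_i\big[-2\tau\zeta_i^2\partial_i^2V-4\tau^2|\partial_i\zeta_i|^2\big].$$

Since (7) implies $\mathcal I\le\tau N$, it follows that

$$E\sum_ia_i^{-s-1}\mathbf 1_{q_i(e)\le2q_0}\le CN.\tag{17}$$

STEP 3. If $q_i(e_i)\le q_0$, then $q_i(e)\le2q_0$ for some $e$ in a fixed finite net of the sphere. These particles are covered by (17). If $q_i(e_i)>q_0$, the inner sum in (16) is at least $q_0a_i^{-s-1}-Ch_i$, because $r_{ij}\ge a_i$. Thus $E\sum_ia_i^{-s-1}\le CN$. $\square$

### 2.3. Local equilibrium

Let $\ell=L/\lceil L/\omega\rceil$. Thus $\ell=L$ if $L\le\omega$, and $\omega/2\le\ell\le\omega$ otherwise. Let $Q_z$ be the cube of side $\ell$ centred at $z$. For a function of $(x,z)$, write

$$\langle\,\cdot\,\rangle=\frac1NE\int_{\mathbb T}\cdot\ dz.$$

This defines a probability measure on pairs $(x,z)$.

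Let $J$ be the set of particles in $Q_z$ and $n=|J|$. The other particles and their periodic images are called *exterior*. Let $F\ge0$ be the energy lost by deleting the particles of $J$. Let $\nu$ be the conditional density of $x_J$ on $Q_z^n$, given $J$ and the exterior. Define

$$\rho=\frac n{\ell^d},\qquad w=\frac1{\ell^d}\sum_{i\in J}h_i,\qquad\Psi=\frac{F+\tau\ln(n!\,\nu(x_J))}{\ell^d},$$

with $\Psi=0$ when $n=0$. Note that $\langle\rho\rangle=1$, $\rho\le w$ and $F\le C\ell^dw$. Finally, put $Z_{\mathbb T}=\frac1{N!}\int\exp(-\beta V)$.

**LEMMA 4.** *We have $\langle w^{1+\alpha}\rangle\le C$ and*

$$\frac\tau NH(\mu|G_\tau)\le\langle\Psi\rangle+\frac\tau N\ln Z_{\mathbb T}.\tag{18}$$

*For every measurable set $\mathcal B$ of pairs $(x,z)$,*

$$\langle(1+w+\Psi_+)\mathbf 1_{\mathcal B}\rangle\le C\langle\mathbf 1_{\mathcal B}\rangle^{\alpha/3}\ln\omega+C/\omega.\tag{19}$$

PROOF. STEP 1. Use Hölder's inequality, first with (10) and then with $\sum_{i\in J}\delta_i^d\le C\ell^d$. This gives

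$$h_i^{1+\alpha}\le C+C\delta_i^{(d-s)\alpha}\sum_j\delta_j^{-d\alpha}r_{ij}^{-s},\qquad w^{1+\alpha}\le\frac C{\ell^d}\sum_{i\in J}\delta_i^{-d\alpha}h_i^{1+\alpha}.$$

By (11), $\int w^{1+\alpha}dz\le C\sum_i\delta_i^{-s-1}$. Now apply Lemma 3.

STEP 2. Tile $\mathbb T$ by cubes $Q$ of side $\ell$. By symmetry, an assignment of labels to cubes has probability at most $\prod_Qn_Q!/N!$. Given the assignment, use the chain rule and the fact that conditioning decreases differential entropy. We get

$$E\ln(N!\mu)\le\sum_QE\ln(n_Q!\,\nu_Q).$$

Also $V\le\sum_QF_Q$. Averaging over translations of the tiling proves (18).

STEP 3. Suppose $n\ge1$ and put $k=dn$. For each coordinate $y_a$ we have $\nu\le\int(\nu+|\partial_a\nu|)\,dy_a$, since $\ell\geq1$. The inequalities of Jensen and Loomis–Whitney give

$$\int\nu^{1+1/k}\le\|\nu\|_{k/(k-1)}\le1+\frac1k\sum_{a=1}^k\|\partial_a\nu\|_1.$$

By (11) and Lemma 3,

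$$\tau E\sum_i|\nabla_i\ln\mu|\le E\sum_i(|v_i|+|\nabla_iV|)\le CN.$$

Hence $\tau\langle\ell^{-d}k\nu^{1/k}\rangle\le C$. Using $\ln\nu\le k\ln\omega+k\nu^{1/k}/\omega$ and $\ln n!\le n\ln n$, we find

$$\Psi_+\le C(1+w)^{1+\alpha/2}\ln\omega+\tau\ell^{-d}k\nu^{1/k}/\omega.$$

Hölder's inequality and Step 1 give (19). $\square$

Given $J$ and the exterior, call $y\in Q_z^n$ *$\epsilon$-separated* if each $y_i$ is at distance at least $\epsilon$ from all other points of the resulting periodic configuration. Let $S$ be the set of $\omega^{-2}$-separated configurations, and put

$$Z_S=\frac1{n!}\int_S\exp(-\beta F).$$

**LEMMA 5.** *If $\kappa=\kappa(d,s)$ is large enough, the set where*

$$w\le\omega\quad\text{and}\quad\Psi>-\tau\ell^{-d}\ln Z_S+4/\omega$$

*has measure at most $1/\omega$.*

PROOF. Fix $z$, $J$ and the exterior. We may assume that $n\ge1$ and that $w\le\omega$ at some $y^0\in Q_z^n$. Every such configuration belongs to $S$, and $n\le\omega^{d+1}$.

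STEP 1 (Paths). If $y$ is $\epsilon$-separated, with $\epsilon\le1$, each exterior point satisfies $|y_1^0-x_j|\le C(\omega/\epsilon)|y_i-x_j|$. Using also (10) for the points of $y$ and their images, we get

$$F(y)\le(\omega/\epsilon)^C.\tag{20}$$

Let $y\in S$. Choose $y'_1,\dots,y'_n$ independently and uniformly in the cube with centre $z$ and side $\ell/2$, and consider the segment $(1-t)y+ty'$.

For $t\le t_0=\omega^{-3}/(4\sqrt d)$ it is $\omega^{-2}/2$-separated. For $t\ge t_0$, its points are at distance at least $t_0/4$ from $\partial Q_z$. Since $d\ge2$, each pair $i,k\in J$ admits a unit vector $e$ orthogonal to $y_i-y_k$. For $t\ge t_0$, the distance within this pair is at least $t_0|e\cdot(y_i'-y_k')|$. With probability greater than $1/2$, all these scalar products exceed $c/n^2$ in absolute value.

So any two elements of $S$ admit a common good choice of $y'$. They are joined by a path of $\epsilon_1$-separated configurations, where $\epsilon_1=\omega^{-C}$.

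STEP 2 (A Poincaré inequality). Divide $Q_z^n$ into congruent closed cubes of diameter at most $\epsilon_1/4$. Their number $\mathcal N$ can be taken at most $\exp(\omega^C)$. Let $\mathcal U\supset S$ be the union of the cubes that meet one of the paths. These cubes are connected through common faces, and $F\le\omega^C$ on $\mathcal U$ by (20).

Put $u=(\nu\exp(\beta F))^{1/2}$, so that $\nabla_iu=\beta uv_i/2$. Let $\bar u$ be the mean of $u$ on one cube of $\mathcal U$. The union of two adjacent cubes has Poincaré constant at most one. Chaining gives

$$\int_S(u-\bar u)^2\le C\mathcal N^3\int_{\mathcal U}|\nabla u|^2\le\mathcal E:=\exp(\beta\omega^C)\int\sum_{i\in J}|v_i|^2\,d\nu.$$

STEP 3. Let $Z=n!Z_S$. Since $F\ge0$ and $\int u^2\exp(-\beta F)=1$, we have $\bar u\sqrt Z\le1+\sqrt{\mathcal E}$. On the set in the statement, $u\sqrt Z>(1+1/\omega)^2$.

If $\mathcal E\le\omega^{-2}$, then $u\le(1+\omega)(u-\bar u)$ on that set. Its conditional probability is therefore at most $4\omega^2\mathcal E$. This bound is trivial if $\mathcal E>\omega^{-2}$. Finally,

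$$\langle\mathcal E\rangle=\exp(\beta\omega^C)\,\ell^d\,\mathcal I/N,$$

and (7) completes the proof. $\square$

*The case $L\le\omega$ of Proposition* 1. Here $n=N$ and $F=V$, so $Z_S=Z_{\mathbb T}G_\tau(S)$. Lemma 1 gives $|\tau\ln Z_{\mathbb T}|\le CN$. With (12), it also gives

$$G_\tau(S^c)\le CN\omega^{-2s}\le C/\omega.$$

By Lemma 5, $\Psi+(\tau/N)\ln Z_{\mathbb T}\le C/\omega$ outside a set of measure $C/\omega$. The proposition follows from (18) and (19).

From now on, $L>\omega$.

### 2.4. Free energy and pressure

Let $m=\ell/\lceil\sqrt\ell\,\rceil$, which is of order $\sqrt\omega$. Let $K=\omega^{c_*}$. We choose $c_*=c_*(d,s)>0$ so small that

$$K^Cm^{-\theta/2}\le1/K\tag{21}$$

for each of the finitely many exponents $C$ appearing below. These exponents do not depend on $c_*$.

For $\Omega\subset\mathbb R^d$, set

$$Z(\Omega,k)=\frac1{k!}\int_{\Omega^k}\exp(-\beta U),\qquad f_k=-\tau m^{-d}\ln Z([0,m]^d,k).$$

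Let $f$ be the greatest convex function on $[0,\infty)$ such that $f(k/m^d)\le f_k$ for all $k\geq0$. Both $f(\varrho)$ and, for $\varrho=k/m^d$, the number $f_k$ lie between

$$c\varrho^{1+s/d}-C\quad\text{and}\quad C(1+\varrho)^{1+s/d}.\tag{22}$$

For the lower bound, use (12), the bound $\sum\delta_i^d\le Cm^d$, Jensen's inequality and $m^{dk}/k!\le\exp(m^d)$. For the upper bound, confine the particles to small cubes around the sites of a grid of spacing $c(1+\varrho)^{-1/d}$.

Thus $f$ is piecewise affine and $f(0)=0$. Let $\lambda$ be its right derivative, and define the pressure

$$P(\varrho)=\varrho\lambda(\varrho)-f(\varrho).$$

It is nonnegative and nondecreasing. By (22) and convexity, $\lambda\le K^C$ and $P\le K^C$ on $[0,K]$, while $|\lambda(1)|+P(1)\le C$.

Suppose that $\Omega$ is covered by $q$ cubes of a grid of side $m$. Drop the interactions between cubes and use a supporting line of $f$. There are at most $(3+3n/q)^q$ choices of occupation numbers. Hence, for every $\varrho\geq0$,

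$$-\tau\ln Z(\Omega,n)\ge\lambda(\varrho)n-P(\varrho)qm^d-q\ln(3+3n/q).\tag{23}$$

In particular, since $Z_{\mathbb T}\le Z([0,L]^d,N)$,

$$-\frac\tau N\ln Z_{\mathbb T}\ge f(1)-C/m.\tag{24}$$

**LEMMA 6.** *There is a function $\epsilon\ge0$ of $z$, $J$ and the exterior, with $\langle\epsilon\rangle\le K^Cm^{-\theta}$, such that the set*

$$\mathcal A=\{w\le K,\ \Psi\le f(\rho)+\epsilon\}$$

*differs from $\{w\le K\}$ by a set of measure at most $1/\omega$.*

PROOF. By Lemma 5, it suffices to bound $Z_S$ from below when $\rho\le K$.

STEP 1. Let $k^-\le\rho m^d\le k^+$ be the nearest integers at which $f(k/m^d)=f_k$. Then $f$ is affine between the corresponding points. By (22) and the bound on $\lambda$, we have $k^+\le K^Cm^d$.

Divide $Q_z$ into cubes of side $m$, indexed by $b$. Choose integers $k_b\in[k^-,k^+]$ with sum $n$, all but at most one equal to $k^-$ or $k^+$. Then

$$m^d\sum_bf_{k_b}\le\ell^df(\rho)+K^Cm^d.$$

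In a small cube, configurations with $U>T$ contribute at most $\exp(m^d-\beta T)$ to the partition function. By (22), at least half of the partition function therefore comes from configurations with $U\le K^Cm^d$. We keep only these. By (12), they satisfy $\sum\delta_i^{-s}\le K^Cm^d$.

STEP 2. Contract each small cube about its centre by the factor $1-m^{-1/2}$. The Jacobian and the increase of the internal energies together cost at most $K^C\ell^dm^{-1/2}$ in free energy. Each particle is now at distance at least $\sqrt m/2$ from the boundary of its small cube, and the configuration lies in $S$.

Let $\delta'$ denote the numbers $\delta$ for the new configuration. For exterior $j$, the number $\delta_j'$ depends only on the exterior, and $\delta'_j\ge\delta_j$.

Consider the interactions of a particle $i\in J$ with points $j$ outside its small cube. By (10), those with $\delta'_j\ge\delta'_i$ total at most

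$$Cm^{(d-s)/2}\sum_{i\in J}(\delta_i')^{-d}\le K^C\ell^dm^{-\theta}.$$

By symmetry, the same bound covers all terms with $j$ not exterior. In the remaining terms, insert $(\delta'_i/\delta'_j)^d\geq1$ and compare the sum over $i$ with an integral. They total at most $\ell^d\epsilon_0$, where

$$\epsilon_0=\frac C{\ell^d}\sum_{j\text{ exterior}}(\delta_j')^{-d}\int_{Q_z}(1+|y-x_j|)^{-s}\,dy.$$

By (12),

$$\langle\epsilon_0\rangle\le C\ell^{-d}\int_{\mathbb R^d\setminus Q_0}\int_{Q_0}(1+|y-y'|)^{-s}\,dy\,dy'\le C\ell^{-\theta}.$$

STEP 3. Summing over the $n!/\prod_bk_b!$ assignments of labels gives

$$-\tau\ell^{-d}\ln Z_S\le f(\rho)+K^Cm^{-\theta}+\epsilon_0.$$

Take $\epsilon=K^Cm^{-\theta}+\epsilon_0+4/\omega$. $\square$

Define the stress and the truncated pressure by

$$\Sigma=\tau\rho\,\mathrm{Id}+\frac1{2\ell^d}\sum_{i\in J}\sum_jr_{ij}|\phi'(r_{ij})|\,\hat x_{ij}\otimes\hat x_{ij},\qquad\tilde P=P(\rho)\mathbf 1_{w\le K}.$$

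We have $|\Sigma|\le Cw$. A colon will denote the scalar product of matrices.

**LEMMA 7.** *We have $\langle|\Sigma-\tilde P\,\mathrm{Id}|^{1+\alpha/2}\rangle\le CK^{-\alpha/2}$.*

PROOF. Define $\Sigma^0$ like $\Sigma$, keeping only the terms with $x_j\in Q_z$. By (11) and (12),

$$\langle|\Sigma-\Sigma^0|\rangle\le\frac CNE\sum_{i,j}r_{ij}^{-s}(r_{ij}/\ell)^\theta\le C\ell^{-\theta}.\tag{25}$$

Let $\Gamma$ be a matrix with $|\Gamma|\le1/2$. On $\{w\le K\}$, Taylor's formula gives

$$U((\mathrm{Id}+\Gamma)x_J)\le U(x_J)-\ell^d(\Sigma^0-\tau\rho\,\mathrm{Id}):\Gamma+CK\ell^d|\Gamma|^2.$$

The set $(\mathrm{Id}+\Gamma)Q_z$ is covered by grid cubes of total volume at most $\ell^d(\det(\mathrm{Id}+\Gamma)+C/m)$. For $\rho\le K$, (23) yields

$$-\tau\ell^{-d}\ln Z((\mathrm{Id}+\Gamma)Q_z,n)\ge f(\rho)-P(\rho)\operatorname{tr}\Gamma-K^C(|\Gamma|^2+1/m).$$

On $\mathcal A$, since $F\ge U(x_J)$,

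$$n!\,\nu\le\exp\big(-\beta U(x_J)+\beta\ell^d(f(\rho)+\epsilon)\big).$$

Combine these three bounds with the change of variables $x_J\mapsto(\mathrm{Id}+\Gamma)x_J$. Its Jacobian is $\exp(n\operatorname{tr}\Gamma+O(n|\Gamma|^2))$. We obtain

$$\int_{\mathcal A}\exp\Big(\beta\ell^d\big[(\Sigma^0-P(\rho)\mathrm{Id}):\Gamma-\epsilon-K^C(|\Gamma|^2+1/m)\big]\Big)\,d\nu\le1.$$

Use $y_+\le\exp y$, and let $\Gamma$ run over the elementary matrices multiplied by $\pm m^{-\theta/2}$. This gives

$$\langle|\Sigma^0-P(\rho)\mathrm{Id}|\mathbf 1_{\mathcal A}\rangle\le K^Cm^{-\theta/2}.$$

On $\{w\le K\}$ we have $|\Sigma-\tilde P\,\mathrm{Id}|\le K^C$. By (21), (25) and Lemma 6, this set contributes at most $C/K$ to the moment in the statement. Its complement contributes at most

$$C\langle w^{1+\alpha/2}\mathbf 1_{w>K}\rangle\le CK^{-\alpha/2}.\qquad\square$$

### 2.5. Proof of Proposition 1

We use the Calderón–Zygmund and Schauder estimates for periodic functions (see [20]):

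$$\|\nabla^2\psi\|_q\le C_q\|\Delta\psi\|_q\quad(1<q<\infty),\qquad[\nabla^2\psi]_\theta\le C[\Delta\psi]_\theta.$$

Here $[\,\cdot\,]_\theta$ is the Hölder seminorm. By scaling, the constants do not depend on $L$.

STEP 1 (Force balance). Set

$$M=K^{\alpha/6},\qquad g(z)=\min(\rho(z),M),\qquad R=(\omega\,ED^2/N)^{1/2}.$$

Let $\eta$ be the kernel of $(1-R^2\Delta)^{-1}$ on $\mathbb T$. It is a probability density. Writing it as a time integral of the heat kernel gives, uniformly in $R$ and $L$,

$$\|\nabla\eta\|_1\le C/R,\qquad R^2|\nabla\eta(z)|\le C\operatorname{dist}_{\mathbb T}(z,0)^{1-d}.\tag{26}$$

Put $\psi=-R^2\eta*g$. Then

$$\Delta\psi=g-\eta*g,\qquad|\Delta\psi|\le M,\qquad|\nabla\psi|\le CMR.$$

Let $\bar\psi(y)$ be the average of $\psi$ over $Q_y$. The function $\Delta\bar\psi$ is bounded by $M$ and has Lipschitz constant at most $CM/\ell$. Hence $[\nabla^2\bar\psi]_\theta\le CM\ell^{-\theta}$.

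We apply (14) with $\xi_i=\nabla\bar\psi(x_i)$, keeping in mind that $\psi$ depends on the configuration. Moving one particle by a distance $r$ changes $g$ by at most $Cr/\ell$ in $L^1$. By (26), it changes $\nabla\bar\psi$ by at most $Cr\ell^{-d}$ in the uniform norm. Thus $\xi$ is Lipschitz, and

$$\operatorname{div}\xi=\int\rho\,\Delta\psi\,dz+O(N\ell^{-d}).$$

Also,

$$\nabla\bar\psi(x_i)-\nabla\bar\psi(x_j)=\nabla^2\bar\psi(x_i)(x_i-x_j)+O(M\ell^{-\theta}r_{ij}^{1+\theta}).$$

Using (11), we find

$$\tau\operatorname{div}\xi-\xi\cdot\nabla V=\int\Sigma:\nabla^2\psi\,dz+O\Big(M\ell^{-\theta}\sum_i\delta_i^{-s}\Big).$$

By (7), $|E[\xi\cdot v]|\le CMR\sqrt{N\mathcal I}\le CMN\omega^{-1/2}$. Therefore

$$|\langle\Sigma:\nabla^2\psi\rangle|\le CM\omega^{-\theta}.\tag{27}$$

STEP 2 (Pressure and density). Combine (27) with Lemma 7, Hölder's inequality and the Calderón–Zygmund estimate. This gives

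$$\langle\tilde P\,(g-\eta*g)\rangle\le CM(\omega^{-\theta}+K^{-\alpha/3})\le C/M.$$

Transporting the particles as in (5), and using (26), we get

$$\langle|\eta*\rho-1|\rangle\le\frac{C\,ED}{R\sqrt N}\le C\omega^{-1/2}.$$

Since $\eta*g\le\eta*\rho$ and $0\le\tilde P\le K^C$, it follows that

$$\langle\tilde P\,(g-1)\rangle\le C/M.\tag{28}$$

STEP 3 (Convexity). The supporting line of $f$ at $\rho$, evaluated at $1$, shows that $\lambda(\rho)-\lambda(1)\le P(\rho)-P(1)$. Hence

$$f(\rho)\le f(1)+\lambda(1)(\rho-1)+(P(\rho)-P(1))(\rho-1).\tag{29}$$

Let $\mathcal A'=\mathcal A\cap\{w\le M\}$. Its complement $\mathcal B$ has measure at most $C/M$. By (19),

$$\langle(1+\rho+\Psi_+)\mathbf 1_{\mathcal B}\rangle\le CM^{-\alpha/3}\ln\omega.\tag{30}$$

On $\mathcal A'$ we have $g=\rho$, and everywhere $(P(\rho)-P(1))(g-1)\ge0$. Since $\langle\rho\rangle=1$,

$$\begin{aligned}\langle(P(\rho)-P(1))(\rho-1)\mathbf 1_{\mathcal A'}\rangle&\le\langle(P(\rho)-P(1))(g-1)\mathbf 1_{w\le K}\rangle\\&\le\langle\tilde P(g-1)\rangle+P(1)\langle\rho\mathbf 1_{\mathcal B}\rangle.\end{aligned}$$

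Now integrate $\Psi\le f(\rho)+\epsilon$ over $\mathcal A'$ and use (28)–(30). The result is

$$\langle\Psi\rangle\le f(1)+CM^{-\alpha/3}\ln\omega.$$

By (18) and (24), $\tau H(\mu|G_\tau)\le CNM^{-\alpha/3}\ln\omega$. Here $M$ is a positive power of $\omega$, with exponent depending only on $d$ and $s$. This proves Proposition 1. $\square$

## 3. Proof of the convergence rates

### 3.1. Proof of Theorem 1

STEP 1 (Dissipation). By (13), $\tau\Delta V-|\nabla V|^2\le C_N$. Thus $V$ is a Lyapunov function, particles never collide, and (2) has a unique global solution. Its law is symmetric. Let $\mathcal I(t)$ be the dissipation of $\mu_t$ at temperature $\tau(t)$. We claim that, for $0\le t_1\le t_2$,

$$\mathcal F_{\tau(t_2)}(\mu_{t_2})+\int_{t_1}^{t_2}\mathcal I(t)\,dt\le\mathcal F_{\tau(t_1)}(\mu_{t_1})\le AN.\tag{31}$$

For a $C^3$ potential on $\mathbb T^N$ and a smooth positive initial density, the Fokker–Planck equation gives

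$$\frac d{dt}\mathcal F_{\tau(t)}(\mu_t)=-\mathcal I(t)+\tau'(t)H(\mu_t)\le-\mathcal I(t).$$

Entropy and the supremum (6) are lower semicontinuous. Mollification therefore extends the integrated inequality to initial laws of finite entropy.

Now replace $V$ by a smooth nondecreasing function $V_k$ of $V$, constant for large $V$, with $\min(V,k)\le V_k\le V$. Start the corresponding diffusion from $X_{t_1}$. It agrees with $X$ until $V$ reaches $k$, so its marginals converge to $\mu_t$ in total variation. Lower semicontinuity and Fatou's lemma give the first inequality in (31). The second follows from the first and A3.

STEP 2 (Transport). For smooth $\varphi$, Itô's formula and Lemma 2 give

$$E\varphi(X_t)-E\varphi(X_0)=-\int_0^tE_{\mu_u}[v\cdot\nabla\varphi]\,du.$$

By mollification, this extends to the Lipschitz function $D^2/2$. Set $\iota(t)=\mathcal I(t)/N$ and $W(t)^2=E[D(X_t)^2]/N$. Since $|\nabla(D^2/2)|\le D$,

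$$W(t)\le\sqrt A+\int_0^t\sqrt{\iota(u)}\,du.$$

By (31), $\int_0^\infty\iota\le A$. Hardy's inequality then gives

$$\int_1^\infty W(u)^2u^{-2}\,du\le2A+8A.$$

STEP 3 (A good time). We have shown that

$$\int_{\sqrt t}^t\Big(u\,\iota(u)+\frac{W(u)^2}u\Big)\frac{du}u\le11A.$$

So there is $u\in[\sqrt t,t]$ with

$$\iota(u)\le\frac{22A}{\sqrt t\,\ln t},\qquad W(u)\sqrt{\iota(u)}\le\frac{11A}{\ln t}.\tag{32}$$

Put $\omega=(\tfrac12\tau(t)\ln t)^{1/\kappa}$. If $\omega\le\max(\omega_0,11A)$, then (8) follows from (31) after enlarging $C$.

Otherwise, $\ln t\ge2\omega^2$ and $\exp(-\omega^\kappa/\tau(u))\ge t^{-1/2}$. Hence (31) and (32) imply (7) for $\mu_u$ at temperature $\tau(u)$. By (31) and Proposition 1,

$$\mathcal F_{\tau(t)}(\mu_t)\le\mathcal F_{\tau(u)}(\mu_u)\le\mathcal F^*_{\tau(u)}+CN\omega^{-\gamma_0}.$$

Since $\tau(u)\le\tau(\sqrt t)$, this proves (8) with $\gamma=\gamma_0/\kappa$. $\square$

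### 3.2. Proof of Theorem 2

Since $H\ge0$, we have $E[V(X_t)]\le\mathcal F_{\tau(t)}(\mu_t)$. Apply Theorem 1, and then Lemma 1 at temperature $\tau(\sqrt t)$. $\square$

### 3.3. Proof of Theorem 3

The potential satisfies A1. Since $p\le p_d$, there is a periodic subset of $\mathbb R^d$ with mutual distances at least $r_1$ and more than $1-1/N$ points per unit volume. Some cube of side $L$ contains at least $N$ of its points.

For $L\ge2r_1$, keep $N$ of these points and contract them about the centre of the cube by the factor $1-r_1/L$. The resulting periodic configuration has mutual distances at least $r_1(1-r_1/L)$. Each particle interacts with a bounded number of others, so $\min V\le CN/L$. By Theorem 2,

$$\frac1NE[V(X_t)]\le CN^{-1/d}+C(\ln t)^{-c}.$$

A particle with a neighbour within distance $(1-\varepsilon)r_1$ contributes at least $c\varepsilon^4$ to (1). The expected fraction of such particles is therefore at most

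$$C\varepsilon^{-4}\big(N^{-1/d}+(\ln t)^{-c}\big),$$

which is at most $\varepsilon$ under the stated conditions. The balls of diameter $(1-\varepsilon)r_1$ around the other particles are disjoint, and each has volume $(1-\varepsilon)^dp$. $\square$

## REFERENCES

[1] ALEXANDER, S. (1998). Amorphous solids: their structure, lattice dynamics and elasticity. *Phys. Rep.* **296** 65–236.

[2] AURENHAMMER, F., HOFFMANN, F. and ARONOV, B. (1998). Minkowski-type theorems and least-squares clustering. *Algorithmica* **20** 61–76.

[3] BONNESEN, T. and FENCHEL, W. (1934). *Theorie der konvexen Körper*. Springer, Berlin.

[4] CHIANG, T. S., HWANG, C. R. and SHEU, S. J. (1987). Diffusion for global optimization in $\mathbb R^n$. *SIAM J. Control Optim.* **25** 737–753.

[5] COHN, H., KUMAR, A., MILLER, S. D., RADCHENKO, D. and VIAZOVSKA, M. (2022). Universal optimality of the $E_8$ and Leech lattices and interpolation formulas. *Ann. of Math.* **196** 983–1082.

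[6] FOURNIER, N. and TARDIF, C. (2020). On the simulated annealing in $\mathbb R^d$. arXiv:2003.06360.

[7] FRITZ, J., ROELLY, S. and ZESSIN, H. (1998). Stationary states of interacting Brownian motions. *Studia Sci. Math. Hungar.* **34** 151–164.

[8] GUO, M. Z., PAPANICOLAOU, G. C. and VARADHAN, S. R. S. (1988). Nonlinear diffusion limit for a system with nearest neighbor interactions. *Comm. Math. Phys.* **118** 31–59.

[9] HALES, T. C. (2005). A proof of the Kepler conjecture. *Ann. of Math.* **162** 1065–1185.

[10] HOLLEY, R. (1971). Free energy in a Markovian model of a lattice spin system. *Comm. Math. Phys.* **23** 87–99.

[11] HOLLEY, R., KUSUOKA, S. and STROOCK, D. (1989). Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.* **83** 333–347.

[12] HUSE, D. A. and FISHER, D. S. (1986). Residual energies after slow cooling of disordered systems. *Phys. Rev. Lett.* **57** 2203–2206.

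[13] KOHN, R. V. and OTTO, F. (2002). Upper bounds on coarsening rates. *Comm. Math. Phys.* **229** 375–395.

[14] KONTOYIANNIS, I. and MEYN, S. (2026). Fast PAC global optimization via restarted Langevin: exploration, exploitation, and degenerate cooling. arXiv:2609.06196.

[15] LIU, K., MOHANTY, S., RAGHAVENDRA, P., RAJARAMAN, A. and WU, D. X. (2024). Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. arXiv:2405.20849.

[16] MÁRQUEZ, D. (1997). Convergence rates for annealing diffusion processes. *Ann. Appl. Probab.* **7** 1118–1139.

[17] O'HERN, C. S., S​ILBERT, L. E., LIU, A. J. and NAGEL, S. R. (2003). Jamming at zero temperature and zero applied stress: the epitome of disorder. *Phys. Rev. E* **68** 011306.

[18] OTTO, F. and VILLANI, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* **173** 361–400.

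[19] SERRE, D. (2018). Divergence-free positive symmetric tensors and fluid dynamics. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **35** 1209–1234.

[20] STEIN, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton Univ. Press.

[21] TANG, W. and ZHOU, X. Y. (2021). Simulated annealing from continuum to discretization: a convergence analysis via the Eyring–Kramers law. arXiv:2102.02339.

[22] UCHIYAMA, K. (2000). Pressure in classical statistical mechanics and interacting Brownian particles in multi-dimensions. *Ann. Henri Poincaré* **1** 1159–1202.

[23] VARADHAN, S. R. S. (1991). Scaling limits for interacting diffusions. *Comm. Math. Phys.* **135** 313–353.
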